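# The symmetric recursive algorithm for mean-payoff games is exponential on average

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that Ohlmann's symmetric recursive algorithm for mean-payoff games is slow on random inputs. On the complete bipartite graph with $n$ vertices per player and independent weights from any continuous symmetric distribution, it makes $2^{\Theta(n)}$ calls with high probability. With either or both of its two optimisations, and uniform weights, it still makes at least $2^{n^{1/15}}$ calls. On random games of fixed out-degree at least $6$, it makes $n^{\Omega(\log n)}$ calls with or without the optimisations. The three further variants proposed with the algorithm are not covered.

## 1 Introduction

A mean-payoff game is played on a weighted directed graph, along which Min and Max push a token forever. Min wants the long-run average weight to be negative and Max wants it to be positive. Both players have optimal positional strategies [7], and the complexity of finding the winner has been studied since the work of Gurvich, Karzanov and Khachiyan [9] and of Zwick and Paterson [14].

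Value iteration solves these games in pseudopolynomial time [3]. Strongly polynomial bounds of high degree have recently appeared; see Comin [6], who refines a method of OpenAI. Random instances have been known to be easy for longer. Allamigeon, Benchimol and Gaubert [1] gave an algorithm which is polynomial on average for flip-invariant distributions. Loff and Skomra [10, 11] showed that suitable forms of policy iteration and value iteration are polynomial with high probability under Gaussian perturbations.

Ohlmann [12] proposed a symmetric recursive algorithm, reminiscent of Zielonka's algorithm for parity games [13], together with two optimisations and three variants. He suggested that some version of it may be subexponential and that it may be useful in practice, and he left its analysis open. Questions of this kind are usually settled by designing a hard family, as was done for Zielonka's algorithm [8, 2]. For policy iteration on Markov decision processes, there are even designed families which survive perturbation [4]. Such constructions leave open the possibility that hard instances are rare.

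Our contribution is to show that for Ohlmann's algorithm, hard instances are typical. Throughout, $D$ is a distribution on $\mathbb R$ which is continuous (without atoms) and symmetric about $0$. The random game $\mathcal G(n,D)$ has $n$ vertices per player, all $2n^2$ edges between vertices of different players, and independent weights of law $D$. We write w.h.p. for "with probability tending to $1$ as $n\to\infty$".

**Theorem 1.** *W.h.p., the algorithm makes at least $2^{n/4}$ calls on $\mathcal G(n,D)$. On every game with vertex set $V$, it makes at most $4^{|V|}$ calls.*

Thus, up to the constant in the exponent, a typical game is a worst case. This is the kind of input on which the algorithm of [1], and for Gaussian $D$ those of [10, 11], are polynomial. The lower bound also holds with polynomially bounded integer weights, so the algorithm is not pseudopolynomial.

The two optimisations invalidate the proof of Theorem 1, but a different argument shows that they do not make the algorithm efficient.

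**Theorem 2.** *Let $D$ be uniform on $[-1,1]$. With either or both optimisations, w.h.p. the algorithm makes at least $2^{n^{1/15}}$ calls on $\mathcal G(n,D)$.*

Superpolynomial behaviour also occurs in sparse games. The random game $\mathcal S(n,d,D)$ has $n$ vertices. Each has a uniformly random owner and $d$ outgoing edges with uniformly random heads and weights of law $D$. All choices are independent, and loops and parallel edges are allowed.

**Theorem 3.** *Fix $d\ge 6$. With or without the optimisations, w.h.p. the algorithm makes $n^{\Omega(\log n)}$ calls on $\mathcal S(n,d,D)$.*

These results do not apply to the three variants of [12, Sections 6.3–6.5], which change the choice between the two players, remember potentials, or stop lazily.

We recall the algorithm in Section 2, present the proof of Theorem 1 in Section 3 and prove its lemmas in Section 4. We then treat the optimisations (Section 5) and sparse games (Section 6), and end with a discussion (Section 7).

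## 2 Preliminaries and background

We follow the terminology of [12]. A game is a finite sinkless directed graph with edge weights $w$, whose vertices are split between Min and Max. We assume that no cycle has weight zero, which holds almost surely in our models. Subgames are induced subgraphs without sinks.

The *zone* $N$ consists of the Min vertices with a negative outgoing edge and the Max vertices with only negative outgoing edges. The zone $P$ is defined dually. We add the game as a subscript when needed.

Let $ZN$ be the set of vertices from which Min can force a negative edge before any positive one, and let $ZP$ be its complement. The game is *reduced* if from $ZN$ Min can force the next edge to be $\le 0$ and lead to $ZN$, and from $ZP$ Max can force it to be $\geq 0$ and lead to $ZP$. Two facts follow from the definitions.

- **(F1)** If $P$ is empty, the game is reduced and Min wins everywhere. The dual holds for $N$.
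- **(F2)** In a reduced game, Min wins from $N$ and Max wins from $P$.

A potential $\phi:V\to\mathbb R$ defines the game $G_\phi$ with modified weights $w_\phi(vv')=w(vv')+\phi(v')-\phi(v)$. It is *reducing* if $G_\phi$ is reduced.

In a complete bipartite game, one player wins everywhere. Indeed, a player who wins somewhere wins from some vertex of the opponent, and can move there from each of his or her own vertices. Such a game is therefore reduced exactly when $N$ or $P$ is empty. A reducing potential empties $N$ if Max wins, and empties $P$ if Min wins.

**The algorithm.** A call on $G$ returns the two winning regions and a reducing potential. If $G$ is reduced, it returns at once with the zero potential. Otherwise it runs a *phase*, whose *focus* is $N$ if $|N|\le|P|$ and $P$ otherwise. We describe a phase with focus $P$; the other case is dual. It maintains a set $F$ and a map $f$ on $F$, initially $F=P$ and $f=0$, and repeats the following steps.

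1. While some vertex $v\notin F$ has all its successors in $F$, add it to $F$. Let $f(v)$ be the best value of $w(vv')+f(v')$ for its owner.
2. Call the algorithm on $H=G\setminus F$, obtaining Min's winning region $H^-$ and a potential $\phi$. If $H$ is empty, end the phase and continue with a call on $G_f$.
3. An *escape* is an edge $vv'$ from $H$ to $F$, and its *score* is $w(vv')+f(v')-\phi(v)$.
   - If $H^-\neq\varnothing$, then Max is the *escaping player*. Choose an escape of maximal score from a Max vertex of $H^-$. If there is none, end the phase, remove Min's attractor to $H^-$ from $G$, and continue with a call on the rest.
   - If $H^-=\varnothing$, then Min is the escaping player. Choose an escape of minimal score from a Min vertex.

   For the chosen escape $vv'$, add $v$ to $F$ with $f(v)=w(vv')+f(v')$.

Ties are broken by an arbitrary fixed order, so the output of a call is a function of its input.

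**The optimisations.** The first one initialises $F$ with all vertices from which Max can force a visit to $P$ before any negative edge, with $f=0$ on them.

The second one adds a set $S$ to $F$ in step 3, instead of a single vertex. Let $m$ be the score of the chosen escape, and let $g$ be $\phi+m$ on $H$ and $f$ on $F$. An edge is *good* if $w_g\ge0$ when Max is escaping, and if $w_g\le 0$ when Min is escaping. Then $S$ is the largest set from which the escaping player can force the next edge to be good and lead to $S\cup F$. It is taken inside $H^-$ if Max is escaping, and inside $H$ otherwise. On $S$ one sets $f=g$.

The description in [12] can also be read as requiring that $F$ is eventually reached. This may give a smaller set $S$, and our proofs apply to both readings.

We use the following results of [12, Lemmas 4, 5, 7 and 8]. With or without the optimisations, every call returns the correct winning regions and a reducing potential. When Min is the escaping player, she has an escape. Finally, when a phase ends in step 2, both zones of $G_f$ are contained in the focus of that phase.

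These results are stated for integer weights, and they transfer to real weights. Indeed, the algorithm only tests signs of integer combinations of weights, and finitely many such sign conditions have an integer solution whenever they have a real one.

## 3 Presentation of the lower bound

### Informal overview

After one phase, the best edge of each Max vertex has weight zero, and a Min vertex has about one negative edge. The Min vertices with none form the zone $P$, which becomes the focus. Removing them leaves a reduced game. From this game the algorithm deletes vertices one by one, making a recursive call after each deletion.

At some point it deletes the head of the only negative edge of a Min vertex, which then falls into $P$. The next call is now in the same situation as its parent. There are linearly many such fragile edges, and a phase uses up at most $s$ of them to reach its $s$-th expensive call. This gives a recurrence of the form $T(k)\geq T(k-1)+T(k-2)+\cdots$. We never need to predict which vertex is deleted.

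### Formal presentation

Let $A$ and $B$ be the sets of Min and Max vertices of $\mathcal G(n,D)$. We write $i$ and $p$ for elements of $A$, and $j$ for elements of $B$. Let $M_j=\max_i w(ji)$, and let $\sigma(j)$ be the vertex attaining this maximum.

W.h.p. every vertex has outgoing edges of both signs. Then $N=A$ and $P=B$, so the first phase has focus $N$. Its step 1 adds all of $B$ with $f(j)=M_j$, and the optimisations have no effect. The algorithm continues on the game $K$ with weights
$$w(ji)-M_j \qquad\text{and}\qquad w(ij)+M_j .$$
From now until the end of Section 5, weights are those of $K$.

In $K$, the edge from $j$ to $\sigma(j)$ has weight zero, and all other edges leaving $B$ are negative. No edge leaving $A$ has weight zero. Hence in any subgame of $K$, the zone $P$ consists of the Min vertices without a negative edge, and all other Min vertices are in $N$.

Call a subgame *admissible* if $P$ is non-empty and contains less than half of its Min vertices. An admissible subgame is not reduced, and its focus is $P$. A *pair* is a couple $(i,j)$ such that $ij$ is the only negative edge leaving $i$ in $K$.

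Define $\lambda_j$ by $e^{-\lambda_j}=D((-\infty,M_j])$, and put $\lambda(Y)=\sum_{j\in Y}\lambda_j$. Whatever $D$ is, the $\lambda_j$ are independent exponential variables of mean $1/n$. Condition on $M=(M_j)_j$. By symmetry of $D$, the edges $ij$ are then negative independently, with probability $1-e^{-\lambda_j}$. The $\sigma(j)$ are uniform, and independent of each other and of these edges.

**Lemma 4.** *W.h.p. the following hold.*

*(a) $|\lambda(B)-1|\le n^{-2/5}$, and $\lambda_j\le 2\ln n/n$ for all $j$.*

*(b) $K$ is admissible.*

*(c) Each Max vertex has at most $\Delta=\lceil\ln^2 n\rceil$ incoming negative edges.*

*(d) There are at least $0.26\,n$ disjoint pairs.*

Fix a family of disjoint pairs as in (d). Let $\mu(G)$ be the number of them contained in a subgame $G$.

**Lemma 5.** *Assume (c), and let $G$ be an admissible subgame of $K$ with $\mu(G)>L$. The first phase of the unoptimised algorithm on $G$ makes $L$ distinct calls, on subgames $H^1,\dots,H^L$ such that*
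$$\mu(H^s)\ge\mu(G)-s \qquad\text{and}\qquad 0<|P_{H^s}|\le s\Delta .$$

**Lemma 6.** *On a game with $t$ vertices, the algorithm makes at most $4^t$ calls.*

*Proof of Theorem 1.* The upper bound is Lemma 6. For the lower bound, let $L=\lceil\sqrt n\rceil$. For $k\geq0$, let $T(k)$ be the least number of calls made on an admissible subgame with $\mu>L\Delta+k$.

Apply Lemma 5 to such a subgame. For $s\le\min(k,L)$, the game $H^s$ contains more than $L\Delta$ pairs. It thus has more than $L\Delta$ Min vertices outside $P$, and at most $L\Delta$ inside, so it is admissible. Therefore
$$T(k)\ \ge\ 1+\sum_{s=1}^{\min(k,L)}T(k-s).$$

So $T(k)$ is at least the number of sequences over $\{1,\dots,L\}$ with sum at most $k$. Every subset of $\{1,\dots,k\}$ containing all multiples of $L$ is the set of partial sums of such a sequence. Hence $T(k)\ge 2^{k(1-1/L)}$. By Lemma 4, this applies to $K$ with $k=0.26\,n-o(n)$. ∎

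**Integer weights.** Draw the initial weights uniformly from the integers in $[-n^5,n^5]$, and replace each weight $w$ by $(2n+1)w+1$ to exclude zero cycles. W.h.p. the drawn weights are non-zero and have distinct absolute values. The signs of the edges, in the initial game and in $K$, then depend only on the signs and the order of these values. They can thus be coupled with those of the continuous model. The proof uses nothing else, so the bound $2^{n/4}$ holds with weights of magnitude $O(n^6)$.

## 4 Proofs for the main lemmas

*Proof of Lemma 4.* Item (a) follows from Chebyshev's inequality and a union bound. Condition on $M$ satisfying (a).

Each Min vertex is in $P$ independently with probability $e^{-\lambda(B)}=1/e+o(1)$, which gives (b). The number of negative edges entering $j$ is binomial with mean at most $2\ln n$, so the Chernoff bound gives (c).

For (d), a given $(i,j)$ is a pair with probability $(e^{\lambda_j}-1)e^{-\lambda(B)}\ge c\lambda_j$, where $c=e^{-1.01}$ and $n$ is large. These events are independent for different $i$. So $j$ belongs to a pair with probability at least $1-e^{-cn\lambda_j}$. By the law of large numbers, the average of this bound over $j$ tends in probability to $c/(1+c)>0.266$.

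Changing the edges leaving one Min vertex changes the number of such $j$ by at most one. By McDiarmid's inequality, w.h.p. there are at least $0.26\,n$ of them. Choosing one pair for each gives disjoint pairs. ∎

*Proof of Lemma 5.* The focus is $P_G$, so $F$ always contains a Min vertex. Every Max vertex of $H$ thus has an escape, and the phase does not end in step 3. As long as $H$ has vertices of both players, step 1 adds nothing.

The phase therefore makes calls on $H_0=G\setminus P_G,\,H_1,\,H_2,\dots$, each obtained from the previous one by deleting a single vertex. This continues at least as long as one of our pairs remains. Deleting Min vertices does not affect the edges leaving the other Min vertices. Hence $P_{H_0}=\varnothing$ and $\mu(H_0)=\mu(G)$.

Call a deletion *productive* if it removes either a Min vertex outside the current zone $P$, or a Max vertex whose removal puts new vertices into $P$. An unproductive deletion destroys no pair and does not enlarge $P$. A productive one destroys at most one of our pairs and adds at most $\Delta$ vertices to $P$.

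Moreover, $P$ is non-empty after a productive deletion. This is clear when a Max vertex is deleted. A Min vertex is deleted from $H_t$ only if Max wins $H_t$. In that case $P_{H_t}\ne\varnothing$ by (F1), and a productive deletion leaves this set intact.

Since $\mu(G)>L$, at least $L$ productive deletions occur while a pair remains. Let $H^s$ be the subgame obtained by the $s$-th one. ∎

*Proof of Lemma 6.* Let $C(t)$ be the maximal number of calls on games with at most $t$ vertices. Then $C(0)=C(1)=1$.

Consider the successive phases run on the full vertex set. After a phase that ends in step 2, the two zones are disjoint subsets of its focus. Either one is empty and the algorithm stops, or the next focus is strictly smaller. So the sizes of the foci are distinct positive integers, and there are at most $t+1$ calls on the full vertex set.

A phase with a focus of size $k$ makes at most one call in step 2 on $t-s$ vertices for each $s\geq k$. At most one further call follows the removal of an attractor. Hence
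$$C(t)\le t+1+C(t-1)+\sum_{s=1}^{t}s\,C(t-s).$$
By induction, for $t\ge2$ this is at most $(3/16+1/4+4/9)\,4^t<4^t$. ∎

## 5 Optimisations

We now prove Theorem 2. Let $D$ be uniform on $[-1,1]$ and let $h=\lfloor n^{1/15}\rfloor$. Throughout this section we condition on $M$ satisfying Lemma 4(a), so in particular $M_j\geq 0$. Given $\sigma$, the edges $ji$ with $i\ne\sigma(j)$ are independent and uniform on $[-1-M_j,0]$.

There are two new difficulties. With either optimisation, a phase discards $\sigma^{-1}(P)$ along with $P$, which destroys many pairs at no cost. With the second, the set $S$ could be so large that the phase ends after one expensive call. We show that the first effect needs at least $h$ levels of recursion to consume the game, and that the second does not occur at the start of the phases we follow.

### 5.1 Better initialisation of $F$

Let $\mathbf u=(u_1,\dots,u_h)$ be a sequence in which each entry is a vertex or a blank. Define $G_0=K$, and for $\ell<h$ let $P_\ell$ be the set of Min vertices of $G_\ell$ with no negative edge in $G_\ell$. Put
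$$H_\ell=G_\ell\setminus\bigl(P_\ell\cup\sigma^{-1}(P_\ell)\bigr),\qquad G_{\ell+1}=H_\ell\setminus\{u_{\ell+1}\}.$$
These vertex sets depend only on $\mathbf u$, on $\sigma$ and on the signs of the edges leaving $A$. There are $(2n+1)^h=e^{O(h\log n)}$ sequences. A failure probability of $e^{-\Omega(h^2)}$ for each $\mathbf u$ and $\ell$ is therefore enough for a union bound.

**Lemma 7.** *W.h.p., for all $\mathbf u$ and all $\ell<h$, the game $G_\ell$ is admissible, $|P_\ell|=\Omega(n/h^2)$, and $H_\ell$ has $\Omega(n/h)$ Min vertices and $\Omega(n/(h\log n))$ Max vertices.*

*Proof.* Fix $\mathbf u$. Let $X_\ell$ and $Y_\ell$ be the Min and Max vertices of $G_\ell$, and let $U_\ell$ be the set of vertices among $u_1,\dots,u_\ell$. Put
$$Z_\ell=A\setminus(P_0\cup\dots\cup P_{\ell-1}),\qquad B_\ell=\sigma^{-1}(Z_\ell).$$
Then $X_\ell=Z_\ell\setminus U_\ell$ and $Y_\ell=B_\ell\setminus U_\ell$. Let $A_\ell$ be the set of all vertices of $A$ with a negative edge into $Y_\ell$. These sets decrease, and $P_\ell=X_\ell\setminus A_\ell$. Hence $A_\ell\subseteq Z_{\ell+1}\subseteq A_\ell\cup U_\ell$.

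Reveal $A_0,B_1,A_1,B_2,\dots$ in this order. Each vertex is in $A_0$ independently with probability $1-e^{-\lambda(B)}$. Given the past, each vertex of $A_{\ell-1}$ stays in $A_\ell$ independently with probability
$$\frac{1-e^{-\lambda(Y_\ell)}}{1-e^{-\lambda(Y_{\ell-1})}}.$$
Likewise, each vertex of $B_\ell$ stays in $B_{\ell+1}$ independently with probability $|Z_{\ell+1}|/|Z_\ell|$.

Let $\varepsilon=n^{-2/5}\le h^{-6}$. By Hoeffding's inequality, all the quantities $|A_\ell|/n$ and $\lambda(B_{\ell+1})$ are within $\varepsilon$ of their conditional expectations, except with probability $e^{-\Omega(n^{1/5}/\log^2n)}\le e^{-\Omega(h^2)}$. The two ratios above are at most $1$, so the errors at most add up:
$$\Bigl|\tfrac{|A_\ell|}{n}-\bigl(1-e^{-\lambda(Y_\ell)}\bigr)\Bigr|\le(\ell+1)\varepsilon,\qquad \Bigl|\lambda(B_\ell)-\tfrac{|Z_\ell|}{n}\Bigr|\le(\ell+1)\varepsilon .$$

The set $U_\ell$ affects these quantities by $O(h\log n/n)=o(\varepsilon)$. Writing $x_\ell=|X_\ell|/n$, we get
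$$\lambda(Y_\ell)=x_\ell+O(h\varepsilon),\qquad x_{\ell+1}=1-e^{-x_\ell}+O(h\varepsilon).$$
Let $s_0=1$ and $s_{\ell+1}=1-e^{-s_\ell}$; these are the survival probabilities of a critical Poisson branching process. The map $s\mapsto1-e^{-s}$ is $1$-Lipschitz on $[0,1]$, so $x_\ell=s_\ell+O(h^{-4})$ for all $\ell\le h$.

From $1-e^{-s}\ge s/(1+s)$ we get $s_\ell\ge1/(\ell+1)$. For $0<s\le1$ we also have $s^2/3\le s-(1-e^{-s})\le s/e$. Since $|P_\ell|/n=s_\ell-s_{\ell+1}+O(h^{-4})$, it follows that $|P_\ell|=\Omega(n/h^2)$ and $|P_\ell|\le(1/e+o(1))|X_\ell|$.

Finally, $H_\ell$ contains $G_{\ell+1}$, for which $x_{\ell+1}$ and $\lambda(Y_{\ell+1})$ are $\Omega(1/h)$. The bound $\lambda_j\le2\ln n/n$ gives the claim on Max vertices. ∎

### 5.2 Fixing many vertices at once

The idea of the next lemma is that the potential returned on $H_\ell$ is independent of the edges from $H_\ell$ to $P_\ell$. A large set $S$ would require these edges to fit that potential at many vertices.

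**Lemma 8.** *W.h.p., for all $\mathbf u$ and all $\ell<h$, the following holds. In the game $G_\ell$, with $F=G_\ell\setminus H_\ell$ and $f=0$ on $F$, the set $S$ computed from the call on $H_\ell$ is a single vertex.*

*Proof.* Let $\eta=h^4/n$ and $\delta=1/(nh^6)$. Call an edge *short* if its weight is in $(-\delta,0)$. W.h.p. the bounds of Lemma 7 and the following four properties hold.

- **(E1)** Each set $\sigma^{-1}(i)$ has at most $\ln n$ elements.
- **(E2)** There are at most $n\ln n/h^6$ short edges.
- **(E3)** Each Max vertex has at most $h^4$ incoming edges of weight at most $\eta$.
- **(E4)** For every potential, the edges of modified weight zero form a forest when their orientation is ignored.

Property (E1) is the usual bound for balls in bins. Property (E2) follows from Markov's inequality, as each edge is short with probability at most $\delta$. For (E3), the count is binomial with mean at most $2\ln n+h^4/2$. Property (E4) holds almost surely. Indeed, the signed sum of weights around an unoriented cycle does not depend on the potential, and in the initial game it is a signed sum of independent continuous variables.

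Fix $\mathbf u$ and $\ell$. Write $G,H,P$ for $G_\ell,H_\ell,P_\ell$, and $X,Y$ for the Min and Max vertices of $H$. The potential $\phi$ depends only on the weights inside $H$.

No edge from $Y$ to $P$ is of the form $j\sigma(j)$. So, given $\sigma$, the signs of the edges leaving $A$ and the weights inside $H$, the escapes have independent continuous weights. Their scores are therefore almost surely distinct. Except with probability $n(1-\eta/2)^{|P|}=e^{-\Omega(h^2)}$, we also have:

- **(E5)** Each $j\in Y$ has an edge into $P$ of weight at least $-\eta$.

Suppose $S$ contains only vertices of the escaping player. The game is bipartite, so each of them has a good escape, that is, an escape of score $m$. Then $S$ is a single vertex.

Otherwise, say that the step *collapses*. In that case $S$ contains a vertex of the opponent, and hence all vertices of the escaping player in $H$. We derive an unlikely event from a collapse.

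*The potential $g$.* Recall that $g$ is $\phi+m$ on $H$ and $0$ on $F$. We claim the following.

1. Every edge of $G$ leaving a Min vertex of $S$ has $w_g\ge0$.
2. Every edge of $G$ leaving a Max vertex of $S$ has $w_g\le0$.
3. Every $j\in Y$ has an edge with $w_g\ge0$ into $(S\cap X)\cup P$. If Max wins $H$, this edge can be taken into $X$.

If Min wins $H$, then $Y\subseteq S$, and claims 1 and 3 follow from the definition of $S$. Claim 2 holds because $H_\phi$ has empty zone $P$ and $m$ is maximal. If Max wins $H$, then $X\subseteq S$, and claim 2 follows from the definition of $S$. Claims 1 and 3 hold because $H_\phi$ has empty zone $N$ and $m$ is minimal.

Let $\gamma\ge0$ be the maximum of $g$ on $(S\cap X)\cup P$. The edges leaving $B$ are $\le0$, so claim 3 gives $g\le\gamma$ on all Max vertices of $G$. Each $i\in S\cap X$ has a negative edge $ij$ in $G$, so claim 1 gives $g(i)\le w(ij)+g(j)<\gamma$. The maximum is thus attained on $P$, and $\gamma=0$. Consequently,
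$$g(i)\le w(ij)\quad\text{for every } i\in S\cap X \text{ and every edge } ij \text{ of } G. \tag{$*$}$$

*Deep vertices.* Call $j\in Y$ *deep* if it has no short edge into $X$ and $\sigma(j)$ has no short outgoing edge. By (E1) and (E2), only $O(n\log^2n/h^6)=o(n/h^5)$ vertices of $Y$ are not deep.

If $j$ is deep and $i\in S\cap X$, then $w(ji)+g(i)\le-\delta$. For $i\ne\sigma(j)$, this is because $w(ji)\le-\delta$ and $g(i)\le0$. For $i=\sigma(j)$, apply $(*)$ to a negative edge of $i$ in $G$, which is not short.

Now let $j\in S$ be deep and have a short edge into $P$. By claim 2, $g(j)>-\delta$. So no edge from $j$ into $S\cap X$ has $w_g\ge0$. If Max wins $H$, this contradicts claim 3. If Min wins $H$, claims 2 and 3 give $j$ an escape of score $m$, and only one vertex has such an escape. In both cases:

$$\text{at most one deep vertex of } S \text{ has a short edge into } P. \tag{$**$}$$

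*A large subset of $S$ determined by $H$.* If Min wins $H$, let $\Pi=Y$. Then $\Pi\subseteq S$ and $|\Pi|=\Omega(n/h^5)$.

If Max wins $H$, call an edge of $H$ *tight* if $w_\phi=0$. Let $Q$ be the set of vertices with an outgoing tight edge. Let $\Pi$ be the set of Max vertices of $Q$ with an incoming tight edge. We show that again $\Pi\subseteq S$ and $|\Pi|=\Omega(n/h^5)$.

Let $v$ be the Min vertex with the escape of score $m$. By claims 2 and 3, the Max vertices of $S$ are in $Q$. Each $i\in X\setminus\{v\}$ has a good edge into $S$, which is tight by claim 1. In particular $X\subseteq Q\cup\{v\}$. So each vertex of $Q\setminus\{v\}$ has a tight edge into $Q\cup\{v\}$, and for Min vertices we may choose this edge to lead to $S$.

By (E4), the set $Q\cup\{v\}$ spans at most $|Q\setminus\{v\}|$ tight edges. So it spans no tight edges other than the chosen ones. Hence $\Pi\subseteq S$, and each $i\in X\setminus\{v\}$ has a tight edge $ij$ with $j\in\Pi$. For this edge, claim 2 and (E5) give
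$$w(ij)=g(i)-g(j)\le-g(j)\le\eta .$$
By (E3), $|\Pi|\ge(|X|-1)/h^4=\Omega(n/h^5)$.

*The unlikely event.* Let $\Pi'$ be the set of deep vertices of $\Pi$. We have shown that a collapse implies $|\Pi'|=\Omega(n/h^5)$, and by $(**)$ that at most one vertex of $\Pi'$ has a short edge into $P$.

Condition on $\sigma$, on all edges leaving $A$, and on all edges inside $H$. This determines $\Pi'$, and the edges from $Y$ to $P$ remain independent and uniform. Each vertex of $\Pi'$ has a short edge into $P$ independently, with probability at least $1-(1-\delta/2)^{|P|}=\Omega(h^{-8})$.

If $|\Pi'|=\Omega(n/h^5)$, the expected number of such vertices is $\Omega(n/h^{13})=\Omega(h^2)$. The probability that there is at most one is then $e^{-\Omega(h^2)}$. A union bound over $\mathbf u$ and $\ell$ finishes the proof. ∎

*Proof of Theorem 2.* Assume the conclusions of Lemmas 7 and 8. Consider a call on some $G_\ell$ with $\ell<h$. Its focus is $P_\ell$. We claim that the phase reaches the state $F=G_\ell\setminus H_\ell$ with $f=0$.

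With the first optimisation, this is the initial state. Indeed, Min vertices outside $P_\ell$ have a negative edge, and the only edge of $j$ which is not negative leads to $\sigma(j)$.

With the second optimisation alone, the phase starts with a call on $G_\ell\setminus P_\ell$. That game is won by Min and the call returns $\phi=0$. If $\sigma^{-1}(P_\ell)$ does not meet $G_\ell$, we are already in the claimed state. Otherwise $m=0$. No Min vertex is in $S$, since each has a negative edge, so $S$ is exactly the part of $\sigma^{-1}(P_\ell)$ in $G_\ell$. This proves the claim.

The phase now calls the algorithm on $H_\ell$. It then adds a single vertex $v$ to $F$, by Lemma 8 if the second optimisation is used, and calls the algorithm on $H_\ell\setminus\{v\}$. These two games are $G_{\ell+1}$ for $u_{\ell+1}$ blank and for $u_{\ell+1}=v$.

By induction, the call on $K$ contains a complete binary tree of calls of depth $h$. Together with the initial call, this gives at least $2^{h+1}\ge2^{n^{1/15}}$ calls. ∎

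## 6 Sparse games

We now work in $\mathcal S(n,d,D)$ with its original weights, and prove Theorem 3. A *core* is a set $C$ of Min vertices, each of which has a negative edge into $C$. Min wins from $C$ in every subgame containing it. Cores are similar to the self-winning vertices that Combes and Touati [5] use to solve random parity games quickly. Here they keep the recursion alive.

Number the edges leaving each vertex from $1$ to $d$. Given a core $C$, a *chain* of length $L$ is a sequence $a_0,b_1,a_1,\dots,b_L,a_L$ of distinct vertices outside $C$ with the following properties.

- The vertex $a_0$ belongs to Min. All its edges are positive and lead to $C$.
- Each $b_\ell$ belongs to Max and has only negative edges. The first leads to $a_{\ell-1}$ and the others to $C$.
- Each $a_\ell$ with $\ell\ge1$ belongs to Min. Its first edge is negative and leads to $b_\ell$. The others are positive and lead to $C$.

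**Lemma 9.** *For each $d\ge6$ there is $c>0$ such that w.h.p. there are a core containing more than half of the Min vertices, and $\lceil\sqrt n\rceil$ disjoint chains of length $\lfloor c\ln n\rfloor$.*

*Proof.* Set aside a fixed *reserve* of $\lceil n/100\rceil$ vertices. Call the Min vertices outside the reserve *eligible*.

We process the vertices one at a time, revealing which edges from eligible vertices enter the processed vertex. A vertex is *dead* if it is not eligible, or if all its negative edges lead to processed vertices. We process a dead vertex whenever one is available, and an arbitrary vertex otherwise. The first time none is available, the unprocessed vertices form a core $C$.

Unrevealed heads stay uniform among the unprocessed vertices. So the times at which the heads of the edges are processed are independent and uniform in $\{1,\dots,n\}$. At time $\lceil0.74n\rceil$, the proportion of vertices that are not dead therefore tends in probability to $0.495(1-0.87^d)>0.28$. W.h.p. fewer than $0.73n$ vertices are dead at that time, so we ran out of dead vertices earlier. Thus $|C|\ge0.26n-1$, which w.h.p. is more than half the number of Min vertices.

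The set $C$ is independent of the owners and outgoing edges of the reserve. For each reserve vertex, reveal its owner, its signs, and all its heads but the first. If it is a Min vertex with only positive edges, reveal the first head too. For some $\beta=\beta(d)\in(0,1)$, w.h.p. there are at least $2\beta n$ candidates for each of the three kinds of chain vertex. The first heads of candidates of the last two kinds are still uniform and independent.

Start with $\lceil n^{0.9}\rceil$ candidates of the first kind, and extend these chains in rounds. In each round, reveal which unused candidates of the required kind have their first head at the last vertex of a current chain. Extend each chain for which there is such a candidate, and discard the others.

W.h.p. all in-degrees are at most $\ln n$. So $O(\log n)$ rounds reveal only $o(n)$ first heads, and at least $\beta n$ unrevealed candidates remain in each round. Each chain is then extended with probability at least $1-e^{-\beta}\ge\beta/2$, and these events are negatively correlated.

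While at least $\sqrt n$ chains remain, Chebyshev's inequality shows that a fraction $\beta/4$ of them survives the round, except with probability $O(n^{-1/2})$. It suffices to choose $c$ with $(\beta/4)^{2c\ln n}\ge n^{-1/3}$. ∎

*Proof of Theorem 3.* By symmetry, w.h.p. both Lemma 9 and its dual hold for $G=\mathcal S(n,d,D)$. Let $L=\lfloor c\ln n\rfloor$. A vertex $a_0$ is in $P_G$ and is won by Min, so $G$ is not reduced by (F2). We assume that the focus of $G$ is $P$; the other case is dual.

We consider $G$ and the subgames $G'$ with $C\subseteq G'\subseteq G\setminus P_G$. In such a $G'$, Max has only negative edges. So $P_{G'}$ consists of Min vertices outside $C$, while $C\subseteq N_{G'}$. Hence $|P_{G'}|<|N_{G'}|$.

A chain is *at level $\ell$* in a subgame if the subgame contains $a_\ell,b_{\ell+1},\dots,a_L$ but not $b_\ell$. In $G$, all chains are at level $0$. Consider a call on one of our games in which $k\geq1$ chains are at level $\ell<L$. Their vertices $a_\ell$ are in $P$ and are won by Min, so the call runs a phase, with focus $P$. There are no edges of weight zero, so the first optimisation has no effect.

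No vertex of $C$ enters $F$ during this phase. Step 1 cannot add the first such vertex, since it has a successor in $C$. As long as $C\subseteq H$, we have $H^-\ne\varnothing$, so Max is the escaping player. If $S$ met $C$, then following negative edges inside $C$ would give a negative cycle of good edges, which is impossible.

Every chain vertex has an edge into $C$, so step 1 never adds one. For the same reason, no $a_r$ is ever in $S$. In our $k$ chains, the vertices $a_r$ with $r>\ell$ therefore stay outside $F$. So do the vertices $b_r$ with $r>\ell+1$, as they have no edge into $S\cup F$.

As long as one of the $k$ vertices $b_{\ell+1}$ is outside $F$, it is in $H^-$ and has an escape to $a_\ell$. So the phase continues until all of them are in $F$.

They enter $F$ one at a time. This needs an argument only with the second optimisation, where $b_{\ell+1}$ can be in $S$ only if its escape has score $m$. For each fixed vertex set $H$, the potential $\phi$ is independent of the weights of the edges leaving $H$, and $f(a_\ell)=0$. So the scores of these escapes are almost surely distinct.

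After the $s$-th of these vertices has entered $F$, the phase makes a call in which $s$ chains are at level $\ell+1$. Starting from $k=\lceil\sqrt n\rceil$, we obtain a distinct call for each sequence $k\ge s_1\ge\dots\ge s_L\ge1$. Their number is
$$\binom{k+L-1}{L}\ \ge\ (k/L)^L\ =\ n^{\Omega(\log n)}. \qquad ∎$$

## 7 Discussion

The symmetric recursive algorithm is exponential on almost all complete bipartite games. With its two optimisations it remains superpolynomial on both dense and sparse random games. Any efficient version must therefore differ from it by more than these optimisations, even if only average-case efficiency is required.

The exponent $1/15$ in Theorem 2 is not optimised, and the bound is purely asymptotic. We do not know whether the optimised algorithm makes $2^{\Omega(n)}$ calls on $\mathcal G(n,D)$.

Our proofs use three features of the algorithm: the focus is the smaller zone, phases are not interrupted, and all calls made in step 2 of a phase inherit the same weights. Each of the three variants of [12] removes one of these features, and their average-case complexity remains open. The variant that remembers potentials seems the most interesting, since it directly targets the repeated work on which our lower bounds rely.
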